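# On Symmetric Losses That Recover Class Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses are robust to corrupted labels, but their classification risk minimizers keep only the predicted class. We ask which symmetric losses recover the class probability when they are used to maximize the area under the ROC curve (AUC). First, we show that such recovery, which is possible at best up to a linear fractional map, admits only three types of link function. Second, we prove that there is essentially one solution. On the range of scores that its minimizers use, the loss must be a sine wave plus a nonnegative multiple of the zero-one loss. No regularity of the loss is assumed. Third, we answer the same question for differentiable strictly convex losses. Finally, we find the minimizer of the sine loss and prove excess risk bounds for ranking and for class probability estimation.

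## 1. Introduction

A margin loss $\ell$ is *symmetric* if $\ell(z)+\ell(-z)$ is constant. Such losses tolerate label noise (Ghosh et al., 2015; van Rooyen et al., 2015). Charoenphakdee et al. (2019) proved that their AUC risk has the same minimizers under clean and corrupted labels. They also proved a negative result: the conditional risk minimizer of a calibrated symmetric loss reveals only whether the class probability exceeds $1/2$. Olmin and Lindsten (2022) later showed that no robust pointwise loss is strictly proper.

These negative results concern risks that treat one pattern at a time, whereas the AUC risk couples the scores of different patterns. This does not help the usual symmetric losses. For a bounded non-increasing one, such as the sigmoid or ramp loss, any correct ranking approaches the optimal risk when its scores are multiplied by a large constant. Non-monotone symmetric losses look even less promising, since Charoenphakdee et al. (2019, Proposition 10) exhibit one that is calibrated but not AUC-consistent.

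This paper shows that one non-monotone shape succeeds and that all other shapes fail. Up to scaling, a continuous margin loss whose AUC risk is robust and recovers the class probability must equal $(1-\sin z)/2$ on $[-\pi,\pi]$. Our main contribution is this uniqueness theorem.

## 2. Preliminaries

### 2.1 Notation

Let $P\ne N$ be the positive and negative class-conditional distributions on $\mathbb R^d$. Let $\rho\in(0,1)$ be the class prior and $\eta(x)=p(y=1\mid x)$. An expectation without a subscript is over the marginal $\rho P+(1-\rho)N$. In a double integral, $\eta'$, $g'$ and $\theta'$ denote values at the second, independent pattern. The AUC risk of a prediction function $g$ is
$$R^\ell(g)=\mathbb E_{x\sim P}\,\mathbb E_{x'\sim N}\,\ell\big(g(x)-g(x')\big).$$
The zero-one loss is $\ell_{0\text{-}1}(z)=(1-\operatorname{sign}z)/2$. A *Möbius map* is an invertible real linear fractional map of the projective line $\mathbb R\cup\{\infty\}$.

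### 2.2 Symmetric Losses

If $\ell(z)+\ell(-z)=K$, then $\phi=K/2-\ell$ is odd. Exchanging the two patterns gives
$$R^\ell(g)=\frac K2-\frac{\mathbb E[(\eta-\eta')\,\phi(g-g')]}{2\rho(1-\rho)}.\tag{1}$$

### 2.3 Learning from Corrupted Labels

In the model of Scott et al. (2013), the learner observes $\alpha P+(1-\alpha)N$ and $\alpha'P+(1-\alpha')N$, with unknown $1\ge\alpha>\alpha'\ge0$. Let $R^\ell_{\rm Corr}$ be the AUC risk of this pair. For a symmetric loss, Corollary 2 of Charoenphakdee et al. (2019) states that
$$R^\ell_{\rm Corr}(g)=(\alpha-\alpha')R^\ell(g)+K(1-\alpha+\alpha')/2.\tag{2}$$

We call $\ell$ *robust* if $R^\ell_{\rm Corr}$ and $R^\ell$ always order prediction functions in the same way. They then have the same minimizers in every model, including misspecified ones. The next statement is a pairwise analogue of a characterization by van Rooyen et al. (2015). All proofs are in the Appendix.

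**Proposition 1.** *A margin loss is robust if and only if it is symmetric.*

## 3. Recovering the Class Probability from the AUC Risk

Let $o=dP/dN$. The odds of a corrupted problem with an arbitrary prior are
$$\lambda\,\frac{\alpha o+1-\alpha}{\alpha' o+1-\alpha'},\qquad\lambda>0.$$
These maps of $o$ contain an open subset of the three-dimensional Möbius group, and a robust loss has the same minimizers for all of them. We therefore ask for recovery of $\eta$ up to a Möbius map.

A *finite problem* is a pair $P\ne N$ with a common finite support. The following definition adapts proper composite losses (Reid and Williamson, 2010) to the AUC risk.

**Definition 2.** A loss $\ell:\mathbb R\to\mathbb R$ is *AUC-proper* if there is a continuous *link* $\psi:\mathbb R\to\mathbb R\cup\{\infty\}$ such that the following hold on the support of every finite problem.

- **(P1)** $R^\ell$ has a minimizer, and every minimizing sequence converges to it up to additive constants.
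- **(P2)** For every minimizer $g$, there is a Möbius map $m$ with $\psi(g(x))=m(\eta(x))$.

The map $m$ may depend on both the problem and the minimizer. Thus nearly optimal scores determine $\eta$ up to three numbers, however large the support is.

**Related work:** Menon and Williamson (2016) and Uematsu and Lee (2017) studied losses whose optimal score differences can be found one pair at a time. This gives family (i) in Theorem 6 below. The minimizer of the squared loss, which lies outside that family, was computed by Gao et al. (2013). To our knowledge, a converse allowing a problem-dependent map $m$ has not been given. Menon et al. (2015) estimate the corrupted class probability with a proper loss and then transform it. Their fitted model can change with the noise rates under misspecification.

Three further works are related to the construction in Section 5. Liu (2022) estimates $\arctan(dP/dN)$ by maximizing $\mathbb E_P\sin g+\mathbb E_N\cos g$, a pointwise objective whose maximizer changes under corruption. The quantity $\mathbb E_P\mathbb E_N\sin(g-g')$ is a $2\times2$ determinant, and Xu et al. (2019) used determinants to obtain robust classifiers. Our change of measure in Appendix A.6 is a planar case of that of Lewis (1978).

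## 4. Theoretical Properties of AUC-Proper Losses

In this section, we determine the possible links and then the possible losses. Table 1 gives examples.

**Table 1.** Losses and their ability to recover $\eta$.

| Loss | $\ell(z)$ | Robust | Recovers $\eta$ pointwise | AUC-proper (link) |
|---|---|---|---|---|
| Logistic | $\log(1+e^{-z})$ | × | ✓ | ✓ ($\tanh(t/2)$) |
| Squared | $(1-z)^2$ | × | ✓ | ✓ ($t$) |
| Hyperbolic | $\cosh(1-z)$ | × | ✓ | ✓ ($\tanh t$) |
| Quartic | $(1-z)^4$ | × | ✓ | × |
| Sigmoid | $(1+e^z)^{-1}$ | ✓ | × | × |
| Unhinged | $1-z$ | ✓ | × | × |
| Sine | Definition 7 | ✓ | × | ✓ ($\tan t$) |

### 4.1 Link Functions

For $\kappa\in\mathbb R$, let $S$ solve $S''=-\kappa S$ with $S(0)=0$ and $S'(0)=1$. Put $C=S'$.

**Theorem 3.** *Let $\ell$ be AUC-proper and bounded below. Up to a fixed Möbius map, its link is $S/C$ for some $\kappa$. That is, the link is $\tanh\omega t$, $t$, or $\tan\omega t$.*

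### 4.2 Symmetric Losses

The following theorem is our main result.

**Theorem 4.** *Let $\ell:\mathbb R\to\mathbb R$ be AUC-proper with $\ell(z)+\ell(-z)=K$. Then there are $\omega\ne0$, $A>0$ and $B\ge0$ such that*
$$\ell(z)=\frac K2-A\sin(\omega z)-B\operatorname{sign}(\omega z)\qquad\text{for }|\omega z|<\pi.\tag{3}$$
*On every finite problem, all score differences of a minimizer lie in this interval. Conversely, every function of the form (3) extends to a bounded symmetric AUC-proper loss on $\mathbb R$.*

The smoothness of $\ell$ on this interval, away from zero, is part of the conclusion. Combining Theorem 4 with Proposition 1 gives a statement about all margin losses.

**Corollary 5.** *A continuous, robust and AUC-proper loss equals $(1-\sin z)/2$ on $[-\pi,\pi]$, after rescaling its argument by a nonzero factor and applying an increasing affine map to its values.*

### 4.3 Convex Losses

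The same tools determine the choices that remain if robustness is exchanged for convexity.

**Theorem 6.** *Let $\ell\ge0$ be differentiable and strictly convex with $\ell'(0)<0$, and let $L=\sup\{z:\ell'(z)<0\}\in(0,\infty]$. If $\ell$ is AUC-proper, then one of the following holds on $(-L,L)$:*

*(i) $\ell'(-z)=e^{\lambda z}\ell'(z)$ for a constant $\lambda>0$;*

*(ii) $\ell'''=-\kappa\ell'$ for a constant $\kappa$.*

*Conversely, if (i) or (ii) holds on $\mathbb R$, then $\ell$ is AUC-proper.*

For real-analytic losses, this is an equivalence. Apart from family (i), it leaves only $(z-z_0)^2$ and $\cosh\omega(z-z_0)$ with $z_0>0$, up to affine changes of the values. The sine wave solves the same equation (ii) with $\kappa>0$.

## 5. Sine Loss

In this section, we study the loss singled out by Corollary 5, now for arbitrary $P\ne N$.

**Definition 7.** Let $\varphi(z)=\sin z$ for $|z|\le\pi$ and $\varphi(z)=0$ otherwise. The *sine loss* is $\ell_{\sin}=(1-\varphi)/2$.

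The truncation matters: with a periodic loss, adding $2\pi$ to some scores would destroy the ranking at no cost. The sine loss is bounded, Lipschitz and symmetric. It is classification-calibrated by the criterion $\inf_{z>0}\ell<\inf_{z\le0}\ell$ of Charoenphakdee et al. (2019, Theorem 5).

**Theorem 8.** *The function $\mathbb E\sqrt{s+(\eta-c)^2/s}$ has a minimizer $(c,s)\in\mathbb R\times(0,\infty)$. The minimizers of $R^{\ell_{\sin}}$, and of $R^{\ell_{\sin}}_{\rm Corr}$, are exactly the functions that satisfy*
$$g(x)=b+\arctan\frac{\eta(x)-c}{s}\quad\text{almost everywhere, for some }b\in\mathbb R.$$
*Here $b\equiv\arg\mathbb E e^{ig}\pmod{2\pi}$. The sine loss is AUC-proper with link $\tan$.*

Unlabeled data from the marginal thus determine $b$, and $\eta=c+s\tan(g-b)$. The mutual irreducibility condition of Scott et al. (2013) fixes the other two constants.

**Corollary 9.** *Suppose $\operatorname{ess\,inf}\eta=0$ and $\operatorname{ess\,sup}\eta=1$. If $g$ minimizes $R^{\ell_{\sin}}_{\rm Corr}$ and $f=\tan(g-\arg\mathbb Ee^{ig})$, then almost everywhere*
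$$\eta=\frac{f-\operatorname{ess\,inf}f}{\operatorname{ess\,sup}f-\operatorname{ess\,inf}f}.$$

Approximate minimizers have the following guarantees.

**Theorem 10.** *For any $g$, let $r=\big(R^{\ell_{\sin}}_{\rm Corr}(g)-\min R^{\ell_{\sin}}_{\rm Corr}\big)/(\alpha-\alpha')$. Then*
$$R^{\ell_{0\text{-}1}}(g)-\min R^{\ell_{0\text{-}1}}\le\sqrt{8r}.$$
*Moreover, there is $b\in\mathbb R$ such that the clipping $\hat\eta$ of $c+s\tan(g-b)$ to $[0,1]$ satisfies*
$$\mathbb E(\hat\eta-\eta)^2\le 33\,r/s^2,\qquad\text{where } s\ge\mathbb E|\eta-\eta'|/\sqrt8 .$$

In particular, the sine loss is AUC-consistent in the sense of Gao and Zhou (2015). It is not covered by Theorem 11 of Charoenphakdee et al. (2019), which requires monotonicity.

## 6. Conclusion

We determined which symmetric losses recover class probabilities through the AUC risk. Apart from an added zero-one loss, the only shape is the sine wave. We also classified the strictly convex alternatives and proved excess risk bounds for the sine loss. Our results concern population risks. We have not studied the non-convex optimization problem or empirical performance.

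## A. Proofs

### A.1 Proof of Proposition 1

Sufficiency is (2). For necessity, let $P$ be uniform on $\{x_1,x_2\}$ and $N$ uniform on $\{x_3,x_4\}$. The score vectors $(z,0,0,0)$ and $(0,0,-z,0)$ have equal clean risks. For $\alpha=1$ and $\alpha'=1/2$, their corrupted risks differ by $(\ell(z)+\ell(-z)-2\ell(0))/8$. Robustness forces this to vanish. ∎

### A.2 Finite Problems

Represent a finite problem by its mass vectors $v_i=(n_i,p_i)\in(0,\infty)^2$, which are not all parallel. The risk of scores $t=(t_i)$ is
$$R_v(t)=\sum_{i,j}p_in_j\,\ell(t_i-t_j).$$
We need not normalize the masses, since this only rescales the risk. The slope $[v_i]=p_i/n_i$ is a Möbius function of $\eta(x_i)$, so (P2) reads $\psi(t_i)=m[v_i]$. We repeatedly use that a Möbius map is determined by, and depends continuously on, three distinct points and their distinct images.

In the next two lemmas, $\ell$ is AUC-proper and bounded below. After adding a constant, we may assume $\ell\ge0$.

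**Lemma 11.** *Let $v^k$ consist of vectors converging to those of a finite problem $v$, together with a fixed number of extra vectors tending to $0$. Up to constants, the optimal scores of the original points converge to the minimizer of $R_v$. In particular, optimal score differences depend continuously on the problem.*

*Proof.* Extending the minimizer of $R_v$ by zeros gives $\limsup_k\min R_{v^k}\le\min R_v$. Since $\ell\ge0$, we also have $R_{v^k}\ge(1-o(1))R_v$ uniformly in the scores. The restricted minimizers thus form a minimizing sequence for $R_v$, and (P1) applies. ∎

The next lemma places a point of vanishing mass at any intermediate score.

**Lemma 12.** *Let $t$ minimize $R_v$, and let $\min_j t_j<\tau<\max_j t_j$. There are $u_k\to u=(n,p)\in(0,\infty)^2$ and $\varepsilon_k\downarrow0$ such that the problems $(v,\varepsilon_ku_k)$ have minimizers converging to $(t,\tau)$. Moreover:*

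*(a) The function $U(z)=\sum_j[\,pn_j\ell(z-t_j)+p_jn\,\ell(t_j-z)\,]$ satisfies $U(\tau)\le U(z)$ whenever $\ell$ is continuous at all $\pm(\tau-t_j)$ and $\pm(z-t_j)$.*

*(b) Suppose $v$ has three distinct slopes. For $c\in\mathbb R$, let $m_c$ be the Möbius map with $\psi(t_j+c)=m_c[v_j]$ for all $j$. Then $\psi(\tau+c)=m_c[u]$.*

*Proof.* We first show that parallel vectors receive equal scores. Suppose $v_j=\lambda v_i$. Applying (P2) to all shifts of a minimizer shows that $t_j-t_i$ is a period of $\psi$. The periods form a discrete group, because $\psi$ is continuous and, by (P2), nonconstant. The difference $t_j-t_i$ is continuous in $\lambda>0$, and it vanishes at $\lambda=1$ by uniqueness in (P1). Hence it always vanishes.

Now choose $t_i<\tau<t_j$. Add a point $\varepsilon u$, where $u$ runs along the segment from $v_i$ to $v_j$, and normalize the score of point $i$ to be $t_i$. The score of the new point moves continuously from $t_i$ to the score of point $j$. The latter exceeds $\tau$ for small $\varepsilon$ by Lemma 11. So some $u$ receives the score $\tau$. Let $\varepsilon\to0$, pass to a subsequence along which $u$ converges, and apply Lemma 11.

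Part (a) is the limit of the optimality inequality for the new score, divided by $\varepsilon_k$. Part (b) is the limit of (P2). ∎

### A.3 Proof of Theorem 3

Take a problem with three distinct slopes. Let $J$ be the open interval spanned by its optimal scores, and put $h_c=m_cm_0^{-1}$. By Lemma 12(b),
$$\psi(\tau+c)=h_c(\psi(\tau))\qquad(\tau\in J,\ c\in\mathbb R).$$
The map $c\mapsto h_c$ is continuous and $h_0$ is the identity. If $\tau$ and $\tau+c'$ lie in $J$, then $h_{c+c'}$ and $h_ch_{c'}$ agree at $\psi(\tau)$. For small $c'$ there are infinitely many such values $\psi(\tau)$, so $h_{c+c'}=h_ch_{c'}$. By iteration, this holds for all $c'$.

Thus $h_c$ is a continuous one-parameter subgroup of $PSL_2(\mathbb R)$. It is induced by $e^{cQ}$ for a traceless matrix $Q$, and $\psi(t)=[e^{tQ}q_0]$ for some vector $q_0$. With $\kappa=\det Q$, we have $Q^2=-\kappa I$ and $e^{tQ}=C(t)I+S(t)Q$. The vectors $q_0$ and $Qq_0$ are independent because $\psi$ is nonconstant. In this basis, $\psi=S/C$. ∎

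From now on, put $q=(C,S)$. Condition (P2) says that there are an invertible matrix $G$ and numbers $\mu_j\ne0$ with
$$v_j=\mu_jGq(t_j),\qquad\text{so that}\qquad\det(v_i,v_j)=\mu_i\mu_j\det G\cdot S(t_j-t_i).\tag{4}$$

### A.4 Proof of Theorem 4

Let $\phi=K/2-\ell$. Minimizing $R_v$ is the same as maximizing
$$\sum_{i<j}\det(v_i,v_j)\,\phi(t_j-t_i).$$
For two points, (P1) says that $\phi$ has a maximizer $a$ to which every maximizing sequence converges. Since $\phi$ is odd, it is bounded. Also $a\ne0$, as otherwise $\phi\equiv0$. After rescaling the argument, we may assume $a=\pi/2$.

**Step 1: a triangle of optimal scores.** Every $w\in(0,\infty)^3$ occurs as $(\det(v_0,v_1),\det(v_1,v_2),\det(v_0,v_2))$. For instance, take $v_0=w_3(1,1)$, $v_2=(1,2)$ and $v_1=(w_2v_0+w_1v_2)/w_3$. The gaps $x=t_1-t_0$ and $y=t_2-t_1$ uniquely maximize
$$F_w(x,y)=w_1\phi(x)+w_2\phi(y)+w_3\phi(x+y).$$
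Let $T=\{x<a,\ y<a,\ x+y>a\}$. We claim that for each compact $T_0\subset T$ there is $\varepsilon\in(0,1)$ such that every point of $T_0$ maximizes $F_w$ for some $w\in[\varepsilon,1]^3$.

Use the coordinates $\xi=(a-x,\ a-y,\ x+y-a)$. They sum to $a$ and are positive on $T$. The $j$th term of $F_w$ depends only on $\xi_j$ and is largest at $\xi_j=0$. Let $\xi(w)$ be the maximizer, which is continuous in $w$ by Lemma 11.

Suppose $w_i=\varepsilon$ and $w_j=1$. Replacing $(\xi_i,\xi_j)$ by $(\xi_i+\xi_j,0)$ shows that the $j$th term at $\xi(w)$ is within $2\varepsilon\|\phi\|_\infty$ of its maximum. Hence $|\xi_j(w)|\le\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Choose $\varepsilon$ so that $\delta(\varepsilon)$ is smaller than every $\xi$-coordinate of every point of $T_0$.

For $\xi^0\in T_0$, consider the map $w\mapsto w+\xi(w)-\xi^0$, clipped coordinatewise to $[\varepsilon,1]^3$. By Brouwer's theorem it has a fixed point $w$. If $\xi(w)\ne\xi^0$, then $\xi_j(w)>\xi_j^0$ and $\xi_i(w)<\xi_i^0$ for some $i,j$. This forces $w_j=1$ and $w_i=\varepsilon$, so $\xi_j(w)\le\delta(\varepsilon)<\xi^0_j$, a contradiction. The claim follows.

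**Step 2: regularity.** For $x\in(a/2,a)$, we have $(x,x)\in T$. Compare this maximizer with $(x+\delta,x-\delta)$ and with $(x-\delta,x+\delta)$, and add the inequalities:
$$\phi(x+\delta)+\phi(x-\delta)\le2\phi(x)\qquad\text{for all }\delta.$$
A bounded midpoint concave function is concave, so $\phi$ is concave on $(a/2,a)$. Taking $\delta=a-x$ and $x\uparrow a$ gives $\phi(a-)=\phi(a)$. Since $a$ is the unique maximizer, $\phi'(y)$ exists and is positive for almost every $y\in(a/2,a)$.

Let $E\subset(0,a)$ be a compact interval, and choose such a $y$ with $E\times\{y\}\subset T$. By Step 1, for $x\in E$ and all $\delta$,
$$\phi(x+\delta)-\phi(x)\le\frac{w_2}{w_1}\big(\phi(y)-\phi(y-\delta)\big),$$
where $w_2/w_1\in[\varepsilon,1/\varepsilon]$ depends on $x$. Apply this at both of two nearby points of $E$. Their difference quotient lies between $\varepsilon\phi'(y)/2$ and $2\phi'(y)/\varepsilon$.

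For a compact interval $E\subset(a,2a)$, choose such a $y$ with $(z-y,y)\in T$ for all $z\in E$. Varying the second gap gives
$$\phi(z+\delta)-\phi(z)\le-\frac{w_2}{w_3}\big(\phi(y+\delta)-\phi(y)\big),$$
and we obtain the same bounds for $-\phi$.

Thus $\phi$ is locally Lipschitz on $(0,a)\cup(a,2a)$. Almost everywhere, $\phi'>0$ on the first interval and $\phi'<0$ on the second. Since $\phi$ is bounded, $\phi'$ is integrable on both.

**Step 3: a differential equation.** Every $z\in(0,2a)$ is the optimal score difference of two nonparallel vectors in some problem. For $z\ne a$ this follows from Step 1, and for $z=a$ we use two points. By (4), $S>0$ on $(0,\pi)$, so $\kappa\le1$.

Let $h=S\phi'$, an odd integrable function defined almost everywhere on $(-2a,2a)$. Take any three-point problem from Step 1. By Lemma 12(b), the vector $u$ at score $\tau$ is a nonzero multiple of $Gq(\tau)$. Also,
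$$U(z)=\text{const}-\sum_j\det(v_j,u)\,\phi(z-t_j).$$
By Lemma 12(a) and Step 2, $U'(\tau)=0$, which means
$$\sum_{j=0}^2\mu_j\,h(\tau-t_j)=0.\tag{5}$$
This holds for almost every $\tau$ between the extreme scores for which all $|\tau-t_j|<2a$. For $(x,y)\in T$, it becomes
$$\mu_0h(\tau+x)+\mu_1h(\tau)+\mu_2h(\tau-y)=0\quad\text{for a.e. }\tau\in(-x,y).\tag{6}$$

Fix $y\in(0,a)$. For every $x\in(a-y,a)$, the restriction of $h(\cdot+x)$ to $(0,y)$ lies in the span of $h$ and $h(\cdot-y)$. This span does not depend on $x$, and it is closed in the space of distributions on $(0,y)$. It therefore also contains the first two derivatives of $h(\cdot+x)$ with respect to $x$.

These three distributions must be linearly dependent. So on $(x,x+y)$, the function $h$ solves a nontrivial homogeneous linear equation with constant coefficients and order at most two. Hence it agrees almost everywhere there with an entire function. All the intervals $(x,x+y)$ contain $a$, and together they cover $(0,2a)$. Thus $h=H$ almost everywhere on $(0,2a)$ for a single entire function $H\not\equiv0$, which solves such an equation.

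In (6), the outer terms equal $\mu_0H(\tau+x)-\mu_2H(y-\tau)$, which is analytic across $\tau=0$. Hence $h=H$ almost everywhere on $(-x,0)$ too, and $H$ is odd. Separating the even and odd parts of its equation gives $H''=\lambda H$ for some real $\lambda$. Since $H$ first changes sign on $(0,\infty)$ at $a=\pi/2$, we have $H(z)=D\sin2z$ with $D>0$. Therefore
$$\phi'(z)=D\,\frac{\sin2z}{S(z)}\quad\text{a.e. on }(0,\pi).\tag{7}$$

**Step 4: only $\kappa=1$ is possible.** Equation (7) still leaves a one-parameter family. For example, $\kappa=0$ gives the sine integral. Suppose $\kappa<1$, so that $S(\pi)>0$.

Take $w=(1,1,\varepsilon)$. By uniqueness, the maximizer has $x=y$, and $x\to a$ as $\varepsilon\to0$. By (4),
$$\mu_0=\mu_2,\qquad \frac{\mu_0}{\mu_1}=\frac{\varepsilon S(x)}{S(2x)}\longrightarrow0.$$
Now apply (5) with scores $(-x,0,x)$ and small $\tau>0$. It gives $(2\mu_0\cos2x+\mu_1)\sin2\tau=0$, so $|\mu_0/\mu_1|\ge1/2$. This is a contradiction. Hence $S=\sin$, and $\phi'=A\cos$ with $A=2D$.

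**Step 5: the constants.** By Step 2, $\phi=A\sin+B$ on $(0,a]$ and $\phi=A\sin+B'$ on $(a,2a)$. Maximality at $a$ gives $B'\le B$.

Consider $(a-\delta,2\delta)\in T$ for small $\delta>0$. By stationarity, its weights are proportional to $(1,\ \sin\delta/\cos2\delta,\ 1)$. Comparing it with $(a,0)$ yields
$$\frac{\sin\delta}{\cos2\delta}\,(A\sin2\delta+B)\ \ge\ B-B'\ \ge\ 0.$$
Letting $\delta\to0$ gives $B'=B$. The inequality also gives $A\sin2\delta+B\ge0$, so $B\ge0$. This proves (3).

Next, let $[v_i]<[v_j]$ in any finite problem, and shrink all other vectors continuously toward $0$. By (4), the difference $t_j-t_i$ never meets $\pi\mathbb Z$. By Lemma 11, it varies continuously and tends to $\pi/2$. So it lies in $(0,\pi)$ throughout. Parallel vectors have equal scores, by the proof of Lemma 12. This proves the claim about score differences.

**Converse.** Extend (3) by $K/2-A\varphi(\omega z)-B\operatorname{sign}(\omega z)$. Its risk at $g$ is
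$$2A\,R^{\ell_{\sin}}(\omega g)+2B\,R^{\ell_{0\text{-}1}}(\omega g)+\text{const}.$$
By Theorem 8, proved independently below, a minimizer of the first term is strictly increasing in $\eta$ as a value of $\omega g$. By (1), it also minimizes the second term. Every minimizing sequence for the sum therefore minimizes the first term, and (P1) and (P2) follow from Theorem 8. ∎

### A.5 Proof of Theorem 6

Put $k=-\ell'$. It is continuous, strictly decreasing, and positive on $I=(-L,L)$. For a problem with minimizer $t$, define
$$\Gamma(z)=\Big(\sum_jn_jk(z-t_j),\ \sum_jp_jk(t_j-z)\Big).$$
Stationarity of $t$ means $\det(\Gamma(t_i),v_i)=0$ for all $i$. In Lemma 12, part (a) gives $\det(\Gamma(\tau),u)=0$.

**Necessity.** Take $v_0=(1,1)$ and finitely many vectors $v_i=\varepsilon(k(z_i),k(-z_i))$ with $z_i\in I\setminus\{0\}$. With $t_0=0$, the risk is
$$\ell(0)+\varepsilon\sum_i\big[k(-z_i)\ell(t_i)+k(z_i)\ell(-t_i)\big]+\varepsilon^2Y(t),$$
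where $Y\ge0$ does not depend on $\varepsilon$. The $i$th bracket is strictly convex with minimizer $z_i$. So the optimal $t_i$ tends to $z_i$ as $\varepsilon\to0$. With only one such vector, $Y$ is constant and $t_1=z_1$ for every $\varepsilon$. By (4), $S>0$ on $(0,L)$.

Fix three distinct $z_i\in(0,L)$, let a fourth vary, and pass to the limit in (P2). This shows that the strictly increasing function $\chi(z)=k(-z)/k(z)$ is a Möbius function of $S/C$ on $I$. The identities $\chi(0)=1$ and $\chi(z)\chi(-z)=1$ then force
$$\chi=e_+/e_-,\qquad e_\pm=C\pm\beta S,\qquad\beta>0.$$
The functions $e_\pm$ have no common zero and their ratio is finite and positive, so both are positive on $I$. Hence $W=k/e_-$ is positive and even. If $\kappa=-\beta^2$, then $\chi(z)=e^{2\beta z}$, which is (i). Assume from now on that $\kappa\ne-\beta^2$.

Fix $s\in(0,L)$. The problem $v_0=(1,1)$, $v_1=(e_-(s),e_+(s))$ has scores $(0,s)$. Put
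$$\gamma=e_+(s)e_-(s)=1-(\kappa+\beta^2)S(s)^2,$$
which is positive and different from $1$. Using $e_+(s)e_-(z)-e_-(s)e_+(z)=2\beta S(s-z)$, we find for $0<\tau<s$ that
$$\begin{aligned}\det(v_0,\Gamma(\tau))&=2\beta S(\tau)\,[W(\tau)+W(s-\tau)],\\ \det(\Gamma(\tau),v_1)&=2\beta S(s-\tau)\,[W(\tau)+\gamma W(s-\tau)].\end{aligned}\tag{8}$$

Apply Lemma 12 at $s/2$. By (8), its vector $u$ is parallel to neither $v_0$ nor $v_1$. The approximating three-point problems therefore have distinct limiting slopes and distinct limiting link values, so their Möbius maps converge. Their functions $\Gamma$ converge to the present one. Apply Lemma 12(a) and (b) to these problems at $\tau$, and take the limit. We obtain one invertible $G$ such that $v_0$, $v_1$ and $\Gamma(\tau)$ are parallel to $Gq(0)$, $Gq(s)$ and $Gq(\tau)$, respectively.

The ratio of the two determinants in (8) is thus a constant times $S(\tau)/S(s-\tau)$. Since $\gamma\ne1$, the ratio $W(s-\tau)/W(\tau)$ is constant in $\tau$, and it equals $1$ at $s/2$. As $s$ was arbitrary, $W$ is constant. So $k$ is a multiple of $e_-$, which is (ii).

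**Sufficiency.** The risk is strictly convex modulo constants. It is also coercive modulo constants, since $\ell\ge0$ and $\ell(-|z|)\ge k(0)|z|$. This gives (P1).

Under (i), the scores $t_i=\lambda^{-1}\log[v_i]$ are stationary, so (P2) holds with link $e^{\lambda t}$.

Under (ii), both coordinates of $\Gamma$ lie in the span of $C$ and $S$, so $\Gamma=Gq$ for a matrix $G$. The first coordinate strictly decreases and the second strictly increases. If $G$ were singular, they would be negative multiples of each other. Stationarity would then give $\Gamma_1(t_i)=0$ for all $i$, so all scores would coincide. But then $\Gamma_1(t_i)=k(0)\sum_jn_j>0$. Hence $G$ is invertible, and stationarity gives (P2) with link $S/C$. ∎

### A.6 Proofs of Theorem 8, Corollary 9 and Theorem 10

**Change of measure.** The objective defining $(c,s)$ is at least $\max(\sqrt s,\ \mathbb E|\eta-c|/\sqrt s)$. Since $\eta$ is not almost surely constant, its sublevel sets are compact, and a minimizer exists. Put $\theta=\arctan((\eta-c)/s)$ and $Z=\mathbb E\sec\theta$. The stationarity conditions are
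$$\mathbb E\sin\theta=0,\qquad\mathbb E[\cos2\theta\,\sec\theta]=0.\tag{9}$$
The first gives $c\in[0,1]$. The second requires $|\theta|\ge\pi/4$ with positive probability, so $s\le1$. It also gives $1\le Z=2\,\mathbb E\cos\theta\le2$.

Let $\nu$ be the probability measure with density $\sec\theta/Z$ with respect to the marginal. Then (9) says $\int e^{2i\theta}d\nu=0$. In $L^2(\nu\otimes\nu)$, write $\sigma_g=\sin(g-g')$ and $\varphi_g=\varphi(g-g')$. For every $g$,
$$\|\varphi_g\|^2\le\|\sigma_g\|^2=\tfrac12\Big(1-\Big|\int e^{2ig}d\nu\Big|^2\Big)\le\tfrac12=\|\sigma_\theta\|^2.\tag{10}$$
Since $\eta-\eta'=s\,\sigma_\theta\sec\theta\sec\theta'$, equation (1) becomes
$$R^{\ell_{\sin}}(g)=\tfrac12-\Lambda\langle\sigma_\theta,\varphi_g\rangle,\qquad\Lambda=\frac{sZ^2}{4\rho(1-\rho)}.$$
We have $\varphi_\theta=\sigma_\theta$, so $0\le R^{\ell_{\sin}}(\theta)=(1-\Lambda)/2$ and $\Lambda\le1$.

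**Two lower bounds.** Put $r=R^{\ell_{\sin}}(g)-R^{\ell_{\sin}}(\theta)$. By (10),
$$r=\tfrac\Lambda2\Big(\|\sigma_\theta-\varphi_g\|^2+\tfrac12-\|\varphi_g\|^2\Big)\ge\tfrac\Lambda2\|\sigma_\theta-\varphi_g\|^2.\tag{11}$$
Thus $\theta$ is a minimizer. By (2), this $r$ is the one in Theorem 10.

Let $\zeta=\int e^{i(g-\theta)}d\nu$. The product-to-sum formula gives
$$\langle\sigma_\theta,\sigma_g\rangle=\tfrac12|\zeta|^2-\tfrac12\Big|\int e^{i(g+\theta)}d\nu\Big|^2\le\tfrac12|\zeta|^2.$$
Also $|2\varphi_g-\sigma_g|=|\sigma_g|$, so $\langle\sigma_\theta,2\varphi_g-\sigma_g\rangle\le1/2$ by (10). Adding the two inequalities yields $r\ge\Lambda(1-|\zeta|^2)/4$. Choose $b$ with $\zeta=|\zeta|e^{ib}$ and put $\Delta=g-b-\theta$. Then $|\zeta|=\int\cos\Delta\,d\nu$, and Jensen's inequality gives
$$r\ge\tfrac\Lambda4(1-|\zeta|^2)\ge\tfrac\Lambda4\int\sin^2\Delta\,d\nu.\tag{12}$$

**Theorem 8 and Corollary 9.** Suppose $r=0$. By (12), $|\zeta|=1$, so $g-\theta$ is almost everywhere constant modulo $2\pi$. By (11), for almost every pair with $\theta>\theta'$ we have $\varphi(g-g')>0$, and hence $g-g'\in(0,\pi)$. Therefore $g-g'=\theta-\theta'$ on these pairs. Since $\theta$ is nonconstant, $g-\theta$ is constant almost everywhere. Its value is $\arg\mathbb Ee^{ig}$ modulo $2\pi$, because $\mathbb Ee^{i\theta}$ is real and positive by (9).

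On a finite problem, the same argument applies along any sequence with $r\to0$. For $\theta>\theta'$, the difference $g-g'$ converges to $\theta-\theta'$ modulo $2\pi$ and eventually lies in $(0,\pi)$. Points with equal $\theta$ can be compared through a point with different $\theta$. This gives (P1). Condition (P2) holds because $\tan(\theta+b)$ is a Möbius function of $\tan\theta$. Corollary 9 follows from $f=(\eta-c)/s$.

**Theorem 10.** If $\sigma_\theta\cdot(g-g')\le0$, then $\sigma_\theta\varphi_g\le0$ and so $|\sigma_\theta|\le|\sigma_\theta-\varphi_g|$. By (1) and (11), the zero-one excess risk is at most
$$2\Lambda\iint|\sigma_\theta|\,\mathbf 1\{\sigma_\theta\cdot(g-g')\le0\}\,d\nu\,d\nu\le2\Lambda\|\sigma_\theta-\varphi_g\|\le\sqrt{8\Lambda r}\le\sqrt{8r}.$$

For the second bound, let $V(y)=\sqrt{s^2+(y-c)^2}$, $\tilde\eta=c+s\tan(g-b)$ and $e=|\hat\eta-\eta|$. Then $e\le\min(1,|\tilde\eta-\eta|)$, and $V(\eta)=s\sec\theta\le\sqrt2$. Since $V$ is $1$-Lipschitz,
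$$|\sin\Delta|=\frac{s\,|\tilde\eta-\eta|}{V(\eta)V(\tilde\eta)}\ge\frac{s\,e}{V(\eta)\,(V(\eta)+e)}.$$
At a pole of the tangent, $|\sin\Delta|=s/V(\eta)$, so this lower bound holds for any choice of $\hat\eta\in[0,1]$. By (12),
$$r\ge\frac{Z\,\mathbb E[V(\eta)\sin^2\Delta]}{16\rho(1-\rho)}\ge\frac{s^2\,\mathbb Ee^2}{4\sqrt2\,(1+\sqrt2)^2}\ge\frac{s^2\,\mathbb Ee^2}{33}.$$
Finally, $\mathbb E|\eta-\eta'|=sZ^2\iint|\sigma_\theta|\,d\nu\,d\nu\le4s\|\sigma_\theta\|=\sqrt8\,s$. ∎
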